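\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\I}{\mathcal I}

\begin{document}
\begin{frontmatter}

\title{Complex-Valued Autoencoders, One Hidden Unit at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At a critical point of its squared error, a linear autoencoder projects onto a span of eigenvectors of a covariance matrix. The leading eigenvectors give the global minima, and all other critical points are saddles. Here we give a short, self-contained proof of this theorem, due to Baldi and Hornik over the real field and to Baldi and Lu over the complex field. The proof rests on an exact formula in two real variables for the effect of moving one hidden unit toward an unused direction. The discriminant of its quadratic part detects every saddle, whatever the rank of the weights. Apart from the spectral theorem, the only tool is orthogonality. The argument covers both fields, allows external targets, and makes no assumption on the data.
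\end{abstract}

\end{frontmatter}

\section{Introduction}

A linear autoencoder passes its inputs through a narrow hidden layer and is trained, by least squares, to reproduce them or a set of external targets. Its error is not convex in the weights, yet the landscape can be described completely. Bourlard and Kamp \cite{BK} related the optimum to the singular value decomposition, and Baldi and Hornik \cite{BH} determined the critical points over the real field. Baldi and Lu \cite{BL} extended the description to the complex field. Their main result (Theorems 3--5 of \cite{BL}) states that critical points correspond to sets of eigenvectors of a covariance matrix, that the leading set gives the global minima, and that all other critical points are saddles. For the last assertion they give a sketch and refer to \cite{BH}. The purpose of this article is to prove the whole result as simply as possible.

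Several other proofs are available over the real field. First, one can analyze the critical points class by class \cite{Kaw,ZL}. For instance, Zhu et al.\ \cite{Zhu} treat those of full rank through an auxiliary regularized problem, and the others through a theorem of Nouiehed and Razaviyayn \cite{NR}. Valavi, Liu, and Ramadge \cite{VLR} bring both weight matrices to a canonical form and compute the eigenvalues of the Hessian, separately for zero, deficient, and full rank.

Second, one can test the Hessian in a few well-chosen directions. The shortest argument that we have examined is of this kind, and comes from specializing Theorem 1 of Ha, Liu, and Barber \cite{HLB} to whitened data. It uses singular vectors of the network map and of the residual, one test direction for full rank and another for deficient rank, and the Eckart--Young theorem \cite{EY} to recognize the optimum.

Finally, Lejay, Lenotre, and Toubra \cite{LLT} avoid Hessians by combining an analysis of projectors of fixed rank with paths along which the rank increases. Josz and Ouyang \cite[Section A.5]{JO} report another elementary proof for matrix factorization. We have not been able to examine that section, and our comparison does not extend to it.

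The recurring division by rank reflects two ways of being suboptimal: a hidden unit may encode the wrong eigenvector, or it may be idle. Here both are settled by the same calculation. When one unit is moved toward an unused direction, the output changes by three mutually orthogonal matrices, so the new error can be read off exactly (Lemma~\ref{unit}). The point is a saddle as soon as the unit carries less energy than that direction, and a term-by-term comparison of two sums shows that such a unit exists at every non-optimal critical point. This removes the division by rank, the general Hessian formula, the singular value decompositions, and the appeal to Eckart--Young.

The theorem is not new, nor are all the ingredients. The projection argument for critical points follows \cite{BH,BL}, the normal form of the decoder appears in \cite{VLR}, and rank-one directions like ours are used in \cite{HLB,VLR}. Our contribution is the single formula and the shorter proof built on it. We first fix the notation, then record an invariance and two facts about fixed layers, and then derive the landscape.

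\section{Framework and Preliminaries}

\subsection{The Linear Autoencoder}

Let $\mathbb F$ be $\mathbb C$ or $\mathbb R$, and let $0<p\le n$. The inputs and targets are the columns of two $n\times m$ matrices $X$ and $Y$ over $\mathbb F$, with $Y=X$ in the auto-associative case. The weights are an $n\times p$ matrix $A$ and a $p\times n$ matrix $B$, and the error is
\[
E(A,B)=\|Y-ABX\|^2 .
\]
The norm comes from $\langle M,N\rangle=\Tr(M^*N)$, where $*$ is conjugate transposition. We write $\Sigma_{XX}=XX^*$, $\Sigma_{YX}=YX^*$, and so on.

Derivatives are taken in the real and imaginary parts of the weights. A \emph{saddle point} is a critical point at which the second-order term of $E$ takes both signs. Such a point is neither a local minimum nor a local maximum.

Hidden unit $k$ consists of the $k$-th column $a_k$ of $A$ and the $k$-th row $b_k$ of $B$. Its activity $h_k=b_kX$ is the $k$-th row of $H=BX$, and the output of the network is $AH=\sum_k a_kh_k$. The \emph{energy} of the unit is
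\[
\mu_k=\|a_kh_k\|^2=\|a_k\|^2\|h_k\|^2 .
\]

\subsection{Regression and Projections}

Project each row of $Y$ orthogonally onto the row space of $X$, and call the result $Z$. Fix a matrix $L$ with $Z=LX$, and set
\[
\Sigma=ZZ^*,\qquad R=Z-AH .
\]
The rows of the residual $R$ lie in the row space of $X$, and those of $Y-Z$ are orthogonal to it. Hence
\begin{equation}\label{reg}
E(A,B)=\|Y\|^2-\|Z\|^2+\|R\|^2 .
\end{equation}
If $\Sigma_{XX}$ is invertible, then $L=\Sigma_{YX}\Sigma_{XX}^{-1}$ and $\Sigma=\Sigma_{YX}\Sigma_{XX}^{-1}\Sigma_{XY}$, as in \cite{BL}. In the auto-associative case, $Z=X$ and $\Sigma=\Sigma_{XX}$.

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $\Sigma$. An \emph{eigenbasis} is an orthonormal basis $u_1,\dots,u_n$ with $\Sigma u_i=\lambda_iu_i$, and $U_\I$ is the matrix with columns $u_i$, $i\in\I$. Throughout, $P$ is the orthogonal projection onto the column space of $A$.

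\section{Invariance in the Hidden Layer}\label{inv}

For an invertible $p\times p$ matrix $C$, the map $(A,B)\mapsto(AC,C^{-1}B)$ is a linear bijection that preserves $AB$ and $E$. It therefore preserves critical points, saddle points, and minima. Two matrices of the same size with the same column space differ by invertible column operations. Thus, in studying a critical point, we may replace $A$ by any $n\times p$ matrix with the same column space.

\section{Fixed-Layer Results}

\begin{theorem}{\bf (Fixed $A$ and the Minimal Error)}\label{fixed}
For all $A$ and $B$,
\begin{equation}\label{pyth}
E(A,B)=\Tr\Sigma_{YY}-\Tr(P\Sigma)+\|PZ-AH\|^2 .
\end{equation}
The minimum of $E$ is $\Tr\Sigma_{YY}-(\lambda_1+\dots+\lambda_p)$.
\end{theorem}

\noindent{\bf Proof.}
Insert the orthogonal decomposition $R=(I-P)Z+(PZ-AH)$ into \eqref{reg} to obtain \eqref{pyth}. In any eigenbasis, the numbers $w_i=u_i^*Pu_i$ lie in $[0,1]$ and have sum $\Tr P\le p$. This gives Ky Fan's bound \cite{Fan}:
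\[
\Tr(P\Sigma)=\sum_i\lambda_iw_i\le p\lambda_p+\sum_i(\lambda_i-\lambda_p)w_i\le\lambda_1+\dots+\lambda_p .
\]
The stated minimum is reached at $A=(u_1,\dots,u_p)$, $B=A^*L$. \qed

\begin{lemma}{\bf (Orthogonality of the Residual)}\label{orth}
The pair $(A,B)$ is critical if and only if
\begin{equation}\label{crit}
A^*R=0\quad\text{and}\quad RH^*=0 .
\end{equation}
\end{lemma}

\noindent{\bf Proof.}
By \eqref{reg}, the derivative of $E$ in the direction $(A_1,B_1)$ is $-2\operatorname{Re}\langle A_1H+AB_1X,R\rangle$. It vanishes for all directions exactly when $RH^*=0$ and $A^*RX^*=0$. The rows of $A^*R$ lie in the row space of $X$, so the last equation means $A^*R=0$. \qed

\section{Critical Points and the Landscape}

We first describe the critical points, then move one unit, and then compare energies with eigenvalues.

\begin{theorem}{\bf (Critical Points)}\label{points}
The pair $(A,B)$ is critical if and only if
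\[
\text{\rm(i) } ABX=PZ,\qquad
\text{\rm(ii) } P\Sigma=\Sigma P,\qquad
\text{\rm(iii) } RH^*\text{ vanishes on }\ker A .
\]
In that case there are an eigenbasis and a set $\I$ of at most $p$ indices such that $P=U_\I U_\I^*$ and
\begin{equation}\label{value}
E(A,B)=\Tr\Sigma_{YY}-\sum_{i\in\I}\lambda_i .
\end{equation}
\end{theorem}

\noindent{\bf Proof.}
The equation $A^*R=0$ is equivalent to $PR=0$, which is (i). Given (i), we have $RH^*A^*=(I-P)\Sigma P$. Since $\Sigma$ is Hermitian, this is zero exactly when (ii) holds. As $\mathbb F^p=\operatorname{im}A^*\oplus\ker A$, the equation $RH^*=0$ is then equivalent to (ii) and (iii). By (ii), $P$ and $\Sigma$ are diagonal in a common orthonormal basis, and \eqref{value} follows from \eqref{pyth}. \qed

\begin{remark}
Condition {\rm(iii)} is empty when $A$ has rank $p$. Theorem 3 of \cite{BL} omits it, but its ``if'' direction needs it for smaller ranks. Indeed, take $Y=X$ with $\Sigma_{XX}$ invertible, $A=0$, and $B\ne0$. Then {\rm(i)} and {\rm(ii)} hold, while $RH^*=\Sigma_{XX}B^*\neq0$. An equivalent condition appears in the proof of Theorem 3.1 of \cite{VLR}.
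\end{remark}

\begin{lemma}{\bf (Moving One Unit)}\label{unit}
Let $(A,B)$ be critical, let $u$ be a unit vector with $u^*A=0$, and put $\lambda=u^*\Sigma u$. For real $s$ and $t$, replace $a_k$ by $a_k+su$ and $b_k$ by $b_k+tu^*L$. Then $E$ changes by exactly
\begin{equation}\label{key}
\|h_k\|^2s^2-2\lambda st+\lambda\|a_k\|^2t^2+\lambda s^2t^2 .
\end{equation}
In particular, if $\mu_k<\lambda$, then $(A,B)$ is a saddle point.
\end{lemma}

\noindent{\bf Proof.}
Drop the index $k$ and put $z=u^*Z=u^*R$, so that $\|z\|^2=\lambda$. The output changes by
\[
D=(a+su)(h+tz)-ah=s\,uh+t\,az+st\,uz .
\]
These three terms are mutually orthogonal, because $u^*a=0$ and, by \eqref{crit}, $zh^*=u^*Rh^*=0$. Again by \eqref{crit}, the first two are orthogonal to $R$, whereas $\langle uz,R\rangle=u^*Rz^*=\lambda$. Hence $\|R-D\|^2-\|R\|^2$ equals \eqref{key}. The quadratic part of \eqref{key} has discriminant $4\lambda(\lambda-\mu_k)$, so it takes both signs when $\mu_k<\lambda$. \qed

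\begin{theorem}{\bf (Absence of Local Minima)}\label{main}
For arbitrary data, a critical point with index set $\I$ is a global minimum if $\sum_{i\in\I}\lambda_i=\lambda_1+\dots+\lambda_p$, and is a saddle point otherwise. In particular, every local minimum is global.
\end{theorem}

\noindent{\bf Proof.}
The first assertion follows from \eqref{value} and Theorem~\ref{fixed}. By Section~\ref{inv}, we may assume that the columns of $A$ are the vectors $u_i$, $i\in\I$, together with $p-|\I|$ zero columns. We may also order them so that $a_k=u_k$ whenever $k\in\I$ and $k\le p$.

A unit with zero column has energy $0$. A unit with column $u_i$ has activity $u_i^*AH=u_i^*Z$, and hence energy $\lambda_i$. So if the point is not a global minimum, then
\[
\mu_1+\dots+\mu_p=\sum_{i\in\I}\lambda_i<\lambda_1+\dots+\lambda_p ,
\]
and $\mu_k<\lambda_k$ for some $k\le p$. This $k$ is not in $\I$, since otherwise $a_k=u_k$ and $\mu_k=\lambda_k$. Thus $u_k^*A=0$, and Lemma~\ref{unit} with $u=u_k$ shows that the point is a saddle. \qed

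\begin{remark}
Up to the constant $-\lambda$, the expression \eqref{key} is $\lambda(1-st)^2$ plus quadratic penalties on $s$ and $t$. It is therefore the error of a $1/1/1$ autoencoder with weight decay, a model whose origin is known to be a saddle when the decay is weak \cite[Section 2.1]{Kun}. The proof above finds such a plane through every non-optimal critical point.
\end{remark}

It remains to write the result under the hypotheses of Theorems 4 and 5 of \cite{BL}.

\begin{corollary}{\bf (Distinct Eigenvalues)}
Suppose that $\Sigma_{XX}$ is invertible and $\lambda_1>\dots>\lambda_n>0$, and fix an eigenbasis. Every critical point satisfies $AB=U_\I U_\I^*\Sigma_{YX}\Sigma_{XX}^{-1}$ and \eqref{value} for a set $\I$ with $|\I|\le p$. The critical points with $A$ of rank $p$ are exactly the pairs
\[
A=U_\I C,\qquad B=C^{-1}U_\I^*\Sigma_{YX}\Sigma_{XX}^{-1},
\]
with $|\I|=p$ and $C$ invertible, and then $B$ also has rank $p$. The global minima are those with $\I=\{1,\dots,p\}$. All other critical points, of any rank, are saddle points.

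In the auto-associative case, $AB=U_\I U_\I^*$ and $E=\sum_{i\notin\I}\lambda_i$. At full rank $B=C^{-1}U_\I^*$, so that $A=B^*$ when $C=I$.
\end{corollary}

\noindent{\bf Proof.}
The eigenvectors are unique up to scalars, so one eigenbasis serves for all critical points. Since $X$ has rank $n$, condition (i) reads $AB=PL$. For $A$ of rank $p$, condition (iii) is empty, (ii) says that $A=U_\I C$, and (i) then says that $B=C^{-1}U_\I^*L$. This matrix has rank $p$ because $\Sigma=L\Sigma_{XX}L^*$ is invertible. Among sets of at most $p$ indices, only $\{1,\dots,p\}$ has sum $\lambda_1+\dots+\lambda_p$, so Theorem~\ref{main} gives the classification. In the auto-associative case, $L=I$ and $\Sigma_{YY}=\Sigma$. \qed

\section{Conclusion}

The landscape of the real or complex linear autoencoder follows from one comparison. In suitable hidden coordinates, a critical point has error $\Tr\Sigma_{YY}-\sum_{k\le p}\mu_k$, while the minimum is $\Tr\Sigma_{YY}-\sum_{k\le p}\lambda_k$. If the two differ, then some unit has $\mu_k<\lambda_k$, and \eqref{key} shows how that unit can lower the error. An idle unit is simply one of energy zero. For this reason deficient rank needs no separate argument, and neither do repeated eigenvalues or singular covariance matrices.

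\end{document}
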